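# Where to correct for machine learning-imputed data: estimator versus equation augmentation in monotone regression

Claude

*Autonomous unpublished manuscript*

*Keywords:* Chernoff's distribution, isotonic regression, missing data, prediction-based inference

## Abstract

Predicted outcomes can be combined with gold-standard data by correcting either an estimating equation or a finished estimate. In smooth problems with calibrated predictions, the two approaches are asymptotically equivalent. We show that in monotone regression either can outperform the other by an unbounded factor. Suppose labels are scarce and the predictions leave a fraction $\varepsilon$ of the conditional outcome variance unexplained. For estimating where a regression curve crosses a given level, the best correction of the equation multiplies the classical mean squared error by $\varepsilon^{2/3}$. Correcting the estimated crossing point gives only order $\varepsilon^{1/2}$, and gives no gain if the predictions have any fixed offset. Correcting the fitted curve and then inverting it gives at most $2\varepsilon$, with or without an offset. For binary outcomes with calibrated predictions, we also construct an estimator of the curve that improves on every augmented estimating equation, at every prediction strength and labeling fraction.

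## 1 Introduction

Studies that use machine learning (ML) predictions in place of a costly outcome often concern a monotone relationship. An investigator may want the mean abdominal fat mass at a given body mass index, or the index at which that mean passes a clinical limit. We call these targets a *level* and a *cut-point*. Isotonic regression estimates both without a parametric model or a bandwidth.

Prediction-based (PB) inference offers two ways to use the predictions. Prediction-powered inference (PPI) and its extensions, including prediction de-correlated (PDC) inference, add a mean-zero term to the estimating equation or loss [1–3]. The Chen & Chen (CC) approach adds a correction to the finished estimate [4].

Gronsbell et al. [5] compared the two for smooth Z-estimation. Their expansions show that CC and PDC have the same influence function when the predictions and outcomes define the same parameter. They also show that CC is at least as efficient in correctly specified generalized linear models (GLMs). Since CC needs only three runs of existing software, it is tempting to use it more widely. We ask whether the place at which the correction is made matters once the estimator has no influence function.

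Table 1 gives the answer for a cut-point.

| Correction applied to | No offset | Nonzero offset |
|---|---|---|
| The estimating equation (best augmenting function) | $\varepsilon^{2/3}$ | $\varepsilon^{2/3}$ |
| The fitted curve, which is then inverted | at most $2\varepsilon$ | at most $2\varepsilon$ |
| The estimated cut-point (best weight) | of order $\varepsilon^{1/2}$ | $1$ |

**Table 1.** Limiting mean squared error relative to classical estimation. The labeling fraction tends to zero, and the predictions are calibrated up to an additive offset.

We make four contributions. First, we bound the efficiency of CC for a level from both sides, and show that it can beat the efficient augmenting function by an unbounded factor. Second, we show that for a cut-point with scarce labels the GLM ranking of [5] is reversed at every correlation in $(0,1)$. Third, we give a cut-point estimator that inherits the full gain for levels. Fourth, we give an averaged CC estimator whose advantage requires neither scarce labels nor strong predictions.

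Section 2 sets up the problem. Sections 3 and 4 study equation and estimator augmentation, respectively. Section 5 reviews related work and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Problem set-up

### 2.1 Notation & parameters of interest

Let $Y$ be an outcome, $\hat Y$ its prediction from a fixed ML model, and $X$ a scalar covariate. We observe $n$ independent copies of $(R,RY,\hat Y,X)$. The labeling indicator $R$ is independent of $(Y,\hat Y,X)$ and has known mean $\pi$. We allow $\pi$ to depend on $n$, with $n\pi\to\infty$ and $\pi\to\pi_0\in[0,1)$.

The functions $\mu(x)=E(Y\mid X=x)$ and $\nu(x)=E(\hat Y\mid X=x)$ are increasing, and conditions C.1–C.3 of the Appendix hold throughout. Fix an interior point $x_0$ and put $\tau=\mu(x_0)$. In the level problem, $x_0$ is given and $\tau$ is estimated. In the cut-point problem, $\tau$ is given and $\theta^*=x_0$ is estimated. The cut-point of the predictions is $\gamma^*=\nu^{-1}(\tau)$.

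Let $\sigma_Y$, $\sigma_{\hat Y}$ and $\rho\ge0$ be the standard deviations and correlation of $Y$ and $\hat Y$ given $X=x_0$. Put $\varepsilon=1-\rho^2$. We say the predictions are *calibrated with offset* $c_0$ if
$$E(Y\mid \hat Y,X)=\hat Y+c_0,$$
and *calibrated* if $c_0=0$. In either case $\nu'=\mu'$ and $\sigma_{\hat Y}=\rho\sigma_Y$.

Given responses $U_i$ and weights $N_i\ge0$, let $\hat V(c)$ be the largest minimizer of
$$\sum_i N_i(U_i-c)1(X_i\le t)\qquad\text{over }t\in\{0\}\cup\{X_i:N_i>0\}.\tag{1}$$
The isotonic regression curve is $\hat m(x)=\inf\{c:\hat V(c)\ge x\}$, truncated to the outcome range $[0,1]$. The estimated cut-point is $\hat V(\tau)$.

The classical estimators $\hat\mu^{\rm lab}$ and $\hat\theta^{\rm lab}$ use $(N,U)=(R/\pi,Y)$. They converge at rate $\delta=(n\pi)^{-1/3}$. For any other estimator, $\mathcal R$ denotes the limiting ratio of its mean squared error to that of the classical estimator.

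### 2.2 Existing PB inference methods

*Equation augmentation* uses (1) with $N=1$ and
$$U=h(\hat Y,X)+\frac R\pi\{Y-h(\hat Y,X)\}\tag{2}$$
for a fixed function $h$. Then $U-\tau$ is the general augmented inverse probability weighted score [6], with augmenting function $h-\tau$.

PPI takes $h=\hat Y$. PDC takes $h=\tau+w(\hat Y-\tau)$ with the best $w$. We also allow PDC its best intercept. This can only help it, and changes nothing when $\gamma^*=\theta^*$.

*Estimator augmentation* fits the predictions twice. The choice $(N,U)=(R/\pi,\hat Y)$ gives $\hat\nu^{\rm lab}$ and $\hat\gamma^{\rm lab}$, and $(1,\hat Y)$ gives $\hat\nu^{\rm all}$ and $\hat\gamma^{\rm all}$. The CC estimators are
$$\hat\mu^{\rm CC}_w=\hat\mu^{\rm lab}-w(\hat\nu^{\rm lab}-\hat\nu^{\rm all}),\qquad 
\hat\theta^{\rm CC}_w=\hat\theta^{\rm lab}-w(\hat\gamma^{\rm lab}-\hat\gamma^{\rm all}).$$
We write $\mathcal R^{\rm CC}_{\rm lev}$ and $\mathcal R^{\rm CC}_{\rm cut}$ for their ratios at the best constant weights.

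## 3 Asymptotic analysis of the PDC estimator

The following benchmark is a routine case of cube-root limit theory for monotone estimators [7].

**Proposition 1 (Efficiency of equation augmentation).** *For either target, the estimator based on (2) has*
$$\mathcal R=\left[\pi_0+(1-\pi_0)\frac{E\{(Y-h)^2\mid X=x_0\}}{\sigma_Y^2}\right]^{2/3}.$$
*Its limit law is the classical one multiplied by $\mathcal R^{1/2}$. In particular,*
$$\mathcal R^{\rm PDC}=\{1-(1-\pi_0)\rho^2\}^{2/3}.$$
*If the predictions are calibrated with some offset, no choice of $h$ does better.*

The familiar variance ratio from smooth problems is thus raised to the power $2/3$. Less noise leads isotonic regression to average over shorter blocks, which gives up part of the gain.

## 4 The CC estimator

### 4.1 Estimation of a level

CC fits the outcomes and predictions separately, so it matters whether the two fits use blocks of similar length. We measure this by
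$$\kappa=\min(\lambda,\lambda^{-1})^{1/3},\qquad \lambda=\frac{\nu'(x_0)/\sigma_{\hat Y}}{\mu'(x_0)/\sigma_Y}.$$

**Proposition 2 (Efficiency of CC for a level).** *If $\pi_0=0$, then $\mathcal R^{\rm CC}_{\rm lev}=1-C^2$, where $C$ depends only on $(\rho,\kappa)$ and*
$$\max\{0,\kappa(2\rho-\kappa)\}\le C\le\min\{\rho,2\kappa\rho\}.$$
*The lower bound is an equality when $\rho=1$.*

It follows that $\mathcal R^{\rm CC}_{\rm lev}\le4(1-\rho)+2(1-\kappa)^2$. No calibration is assumed here. Under calibration, $\kappa=\rho^{1/3}$ and the comparison becomes explicit.

**Corollary 1 (Efficiency of CC vs. PDC for a level).** *Let $\pi_0=0$ and let the predictions be calibrated with some offset.*

1. *With $w=1$, CC has $\mathcal R\le2\varepsilon$. It therefore beats every estimator based on (2) when $0<\varepsilon<1/8$.*
2. *The constant is sharp: $\mathcal R^{\rm CC}_{\rm lev}/\varepsilon\to2$ as $\varepsilon\to0$.*
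3. *For weak predictions PDC is better: $1-\mathcal R^{\rm CC}_{\rm lev}\le4\rho^{8/3}$, while $1-\mathcal R^{\rm PDC}\ge\frac23\rho^2$.*

A finite-sample calculation explains why the exponent is one.

**Example 1** (Gaussian prediction error). *Suppose $Y_i=\hat Y_i+c_0+\eta_i$, where the $\eta_i$ are independent $N(0,s^2)$ variables, independent of everything else. Let $P$ be the projection onto increasing vectors on the labeled sample, and put $d=PY-P\hat Y-c_0$. This is the error of the untruncated CC curve with $w=1$ when $\nu$ is known.*

*Projection onto a convex set gives $\|d\|^2\le\langle d,\eta\rangle$. The divergence of $P$ is its number of blocks [8], so Stein's identity yields*
$$E\|d\|^2\le s^2\,E(\text{number of blocks of }PY).$$
*CC thus combines the small variance of the prediction error with the long blocks of the noisy classical fit.*

### 4.2 Estimation of a cut-point

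The classical level and cut-point estimators have the same limit law up to scale, and Proposition 1 treats them alike. Under CC they behave very differently.

**Proposition 3 (Efficiency of CC vs. PDC for a cut-point).**

1. *If $\gamma^*\ne\theta^*$, then $\mathcal R^{\rm CC}_{\rm cut}=1$ for all $\rho$ and $\pi_0$.*
2. *If $\gamma^*=\theta^*$, $\pi_0=0$ and $0<\rho<1$, then for every $\kappa$,*
$$\mathcal R^{\rm CC}_{\rm cut}>\mathcal R^{\rm PDC}\qquad\text{and}\qquad\mathcal R^{\rm CC}_{\rm cut}\ge0.49\,\varepsilon^{1/2}.$$
3. *Let the predictions be calibrated, $\pi_0=0$, $w=1$ and $p\ge1$. The limiting $p$th absolute moment of the CC error, relative to the classical one, lies between $c_p\varepsilon^{1/2}$ and $C_p\varepsilon^{1/2}$. The positive constants depend only on $p$.*

Both regression models are correctly specified here, so part 2 reverses the conclusion of Proposition 5 in [5]. Part 3 shows that the exponent $1/2$ is sharp and that the ranking depends on the loss. The corresponding moment ratio for PDC is $\varepsilon^{p/3}$. For small $\varepsilon$, CC with unit weight therefore wins when $p<3/2$ and loses when $p>3/2$.

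**Remark 1.** For $\pi_0>0$, the square roots of $\mathcal R^{\rm CC}_{\rm lev}$ and $\mathcal R^{\rm CC}_{\rm cut}$ differ from their values at $\pi_0=0$ by at most $\pi_0^{1/3}$. Both unbounded separations from PDC therefore persist as $\varepsilon\to0$ with $\pi_0/\varepsilon\to0$.

### 4.3 Correcting before inverting

The loss in Proposition 3 can be avoided by changing the order of operations. The CC curve need not be monotone, so we invert it by rearrangement [9, 10]. Fix an interval $[x_-,x_+]\subset(0,1)$ containing $\theta^*$ in its interior, and define
$$\hat\theta^{\rm inv}_w=x_-+\int_{x_-}^{x_+}1\{\hat\mu^{\rm CC}_w(x)\le\tau\}\,dx .$$

**Proposition 4 (The gain for levels transfers to cut-points).** *For every $w$ and $\pi_0$,*
$$\limsup_{n\to\infty}\frac{E(\hat\theta^{\rm inv}_w-\theta^*)^2}{E(\hat\theta^{\rm lab}-\theta^*)^2}\le\mathcal R\{\hat\mu^{\rm CC}_w(x_0)\}.$$

This requires no relation between $\gamma^*$ and $\theta^*$. With Corollary 1 it gives the middle row of Table 1, using $w=1$ and no estimated tuning parameter.

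### 4.4 An averaged CC estimator

Weak calibrated predictions are much less noisy than the outcomes, so their fit uses much shorter blocks. For a binary outcome, the missing noise can be restored by simulation.

Let $T(R,Y)=\hat\mu^{\rm lab}(x_0)$. Draw independent $Y_i^*\sim\text{Bernoulli}(\hat Y_i)$ and $R_i^*\sim\text{Bernoulli}(\pi)$, and let $E^*$ average over these draws. Define
$$\hat\mu^{\rm avg}(x_0)=T(R,Y)-\{E^*T(R,Y^*)-E^*T(R^*,Y^*)\}.$$

**Proposition 5 (Efficiency of averaged CC vs. all augmented equations).** *Let $Y$ be binary. For any predictions and any $n$, $\hat\mu^{\rm avg}(x_0)$ has the same expectation as $\hat\mu^{\rm lab}(x_0)$. If the predictions are calibrated and $u=(1-\pi_0)\rho^2\in(0,1)$, then*
$$\mathcal R^{\rm avg}\le1-\tfrac34u-\tfrac14u^5<(1-u)^{2/3}=\mathcal R^{\rm PDC}.$$
*It then strictly improves on every estimator based on (2).*

## 5 Related literature

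### 5.1 Correcting an estimator or a loss

The closest comparisons are those of Gronsbell et al. [5] and Kluger et al. [11]. The latter express both variance ratios through correlations of influence functions, and give an example in which correcting the loss is better. Both papers assume asymptotic linearity. The separations found here have a different source, as they occur even when $\mu=\nu$.

Recent work extends PPI beyond M-estimation [12] and uses isotonic regression to calibrate predictions [13]. When the monotone function is itself the target, the standard semiparametric construction differentiates the convex minorant of an efficient estimate of its primitive [7]. This corresponds to (2) with the best $h$, the benchmark improved upon in Corollary 1 and Propositions 4 and 5.

### 5.2 Averaging in cube-root problems

Averaging over subsamples can reduce the variance of cube-root estimators [14]. Banerjee, Durot and Sen [15] showed that averages of isotonic fits can beat the full-sample fit at a fixed regression function, at a cost in maximal risk. Proposition 5 combines such averaging with the classical use of a conditional expectation as a control variate. Its new ingredient is an inequality that holds at every correlation. Corollary 1 and Proposition 4 involve no averaging over subsamples.

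### 5.3 Brownian motion with parabolic drift

Groeneboom [16, 17] determined the jump law of the minimizer process. The resulting block-length law is also known in Burgers turbulence [18]. The mean number of blocks and the mean gap to the minorant are studied in [8, 17], and we evaluate Airy integrals by Janson's recursion [19].

Studying an optimizer through correlated Gaussian copies follows Chatterjee [20]. Reading the minimizer from derivatives of the minimum follows Pimentel [21]. We use these tools to bound correlations between Chernoff variables driven by different, correlated noises.

## 6 Discussion

Without asymptotic linearity, the stage at which predictions enter affects first-order efficiency. With accurate, calibrated predictions and few labels, the best of the three stages in Table 1 is the middle one: correct the fitted curve and read the cut-point from it.

Our comparisons are pointwise and concern procedures built from isotonic fits. They are not minimax statements, and the caution in [15] applies. Smoothing methods that exploit differentiability lie outside the comparison.

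We have not treated estimated weights or confidence intervals, and we report no simulations. The only numerical inputs to the proofs are four published constants of Chernoff's distribution, listed in (4).

## Appendix: Theoretical results

### A.1 Basic assumptions and known results

- **C.1** $Y,\hat Y\in[0,1]$, and $X$ has a continuous positive density $f$ on $[0,1]$.
- **C.2** $\mu$ and $\nu$ have continuous positive derivatives on $[0,1]$. Whenever $\gamma^*$ is used, $\nu(0)<\tau<\nu(1)$.
- **C.3** The function $h$ is bounded. The conditional mean and covariance matrix of $(Y,\hat Y,h)$ given $X=x$ are continuous in $x$, and $\sigma_Y,\sigma_{\hat Y}>0$.

For a two-sided Brownian motion $B$ and $a>0$, let $Z(B,a)$ minimize $B(s)+as^2$. Let $D(t;B,a)$ be the left slope at $t$ of the greatest convex minorant of this path, and put $D(B,a)=D(0;B,a)$. For standard $W$, write $Z=Z(W,1)$, $D_a=D(W,a)$, $D=D_1$ and $v=EZ^2$.

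We use three standard facts [16, 17].

- *Switching.* For fixed $t$ and $c$, almost surely $D(t;B,a)>c$ if and only if the minimizer of $B(s)+as^2-cs$ is less than $t$.
- *Stationarity.* The process $D(t;B,a)-2at$ and the gap between path and minorant are stationary. This holds jointly over $a$ and over jointly Brownian $B$, since a time shift changes each parabola by an affine function.
- *Scaling.* $Z$ is symmetric with all moments finite, $D\overset d=2Z$, and
$$D(\sigma W,a)\overset d=\sigma^{2/3}a^{1/3}D,\qquad Z(\sigma W,a)\overset d=(\sigma/a)^{2/3}Z.\tag{3}$$

The density $f_Z$ is log-concave [22], so it is largest at zero. The tables of Groeneboom and Wellner [23] give
$$0.263<v<0.264,\qquad EZ^4<0.198,\qquad EZ^6<0.235,\qquad f_Z(0)<0.76.\tag{4}$$

Let $W'$ be a standard Brownian motion having correlation $r\in[0,1]$ with $W$, and set
$$\Phi(r)=\operatorname{Corr}\{D(W,1),D(W',1)\},\qquad \Psi(r)=\operatorname{Corr}\{Z(W,1),Z(W',1)\}.$$
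If $F_k$ and $G_k$ are the $k$th Wiener chaos components of $F$ and $G$, then $E\{F(W)G(W')\}=\sum_k r^kE(F_kG_k)$ [24]. Hence $\Phi$ and $\Psi$ are probability generating functions vanishing at zero. By scaling, the share of variance in each chaos does not depend on $a$. Cauchy–Schwarz therefore gives
$$|\operatorname{Corr}\{D(W,a),D(W',b)\}|\le\Phi(r)\le r,\qquad|\operatorname{Corr}\{Z(W,a),Z(W',b)\}|\le\Psi(r).\tag{5}$$
For functionals with square-integrable Malliavin derivatives, the same expansion gives
$$\frac d{dr}E\{F(W)G(W')\}=E\int\nabla_tF(W)\,\nabla_tG(W')\,dt.\tag{6}$$

We identify derivatives as follows. Suppose $F\in L^2$ and $E\int Q_t^2\,dt<\infty$. Suppose also that, for every compactly supported step function $\zeta$, the difference quotients of $F$ in the direction $\int_0^\cdot\zeta$ are bounded by a constant and converge almost surely to $\int Q\zeta$. Then $Q=\nabla F$. This follows by multiplying by a Wiener exponential, applying the Cameron–Martin formula, and comparing chaos kernels.

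### A.2 Joint limits of isotonic fits

Every fit of the form (1) that we use satisfies the following, for some constant $K_0$ and some $m\in\{\mu,\nu\}$:
$$E(N\mid X)=1,\quad E(NU\mid X)=m(X),\quad N+|NU|\le K_0/\pi,\quad E(N^2+N^2U^2\mid X)\le K_0/\pi .$$
Its *scaled errors at $x$* are $\{\hat m(x)-m(x)\}/\delta$ and $\{\hat V(m(x))-x\}/\delta$.

**Lemma 1.** *(a) The scaled errors are bounded in every $L^p$, uniformly in $n$ and in $x$ in a compact subset of $(0,1)$.*

*(b) Take finitely many fits and let $x_n\to x\in(0,1)$. Put $\xi_j=N_j\{U_j-m_j(x)\}$, and suppose $\pi E(\xi_j\xi_k\mid X=x')\to\Sigma_{jk}$ as $n\to\infty$ and $x'\to x$. Then the scaled errors at $x_n$ converge jointly, in law and with all moments, to $D(B_j,a_j)$ and $Z(B_j,a_j)$. Here $a_j=m_j'(x)/2$, and $(B_j)$ is a Brownian motion with covariance $\Sigma/f(x)$. Limits at distinct points are independent.*

*Proof.* For $|\delta y|\le1$ and $x+\delta t\in[0,1]$, define
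$$M_y(t)=\delta\pi\sum_iN_i\{U_i-m(x)-\delta y\}\{1(X_i\le x+\delta t)-1(X_i\le x)\}.$$
This is minimized at $\hat t_y=\{\hat V(m(x)+\delta y)-x\}/\delta$. When $m(x)+\delta y\in[0,1)$, the scaled level error is at most $y$ exactly when $\hat t_y\ge0$. Since $n\pi\delta^3=1$,
$$EM_y(t)=\int_0^t\left\{\frac{m(x+\delta s)-m(x)}\delta-y\right\}f(x+\delta s)\,ds.$$

On $|t|\le T$ with $T\ge1$, the summands are $O(\delta)$ and have total second moment $O(T)$. Symmetrize, order the observations by $X_i$, and apply the inequalities of Lévy and Rosenthal. This gives $E\sup_{|t|\le T}|M_y-EM_y|^p=O(T^{p/2})$ for $p\ge2$. Summing over dyadic $T$ shows that, for fixed $c>0$ and all $u\ge1$, the event
$$|M_y(t)-EM_y(t)|\le c(t^2+u^2)\quad\text{for all }t\tag{7}$$
fails with probability $O(u^{-3p/2})$.

There are positive constants $c_1,c_2,c_3$ such that, for $1\le u\le1/\delta$,
$$EM_0(t)\ge c_1t^2,\qquad EM_u(t)\ge c_1t^2\ \text{ for }t\le0,\qquad EM_u(c_2u)\le-c_3u^2.$$
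For small $c$, the event (7) with $y=0$ therefore forces $|\hat t_0|\le u$. With $y=u$ it forces $\hat t_u>0$, and symmetrically with $y=-u$ it forces $\hat t_{-u}<0$. Levels outside $[0,1]$ are excluded by truncation. This proves (a).

For (b), center at $x_n$. The Lindeberg central limit theorem for classes of intervals [25, Theorem 2.11.22] gives $M_y/f(x)\Rightarrow B_j(t)+a_jt^2-yt$, uniformly on compact sets and jointly over the fits and finitely many $y$. The minimizers are tight by (7), and the limiting minimizers are almost surely unique. The argmax theorem [25, Theorem 3.2.2] and switching give convergence in law, and (a) gives the moments. Processes centered at distinct points use disjoint windows, so their limiting cross-covariance is zero. ∎

### A.3 Results for the slope

Let $I_a$ be the linear piece of the minorant of $W(t)+at^2$ that contains zero, and let $L=|I_1|$.

**Lemma 2.**

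*(a) $EL^{-1}=8v$, $\;EL=\frac{32}7EZ^4$, $\;EL^2=4v$ and $EL^3=(15+128EZ^6)/31$. Given $L$, the position of zero in $I_1$ is uniform.*

*(b) $\nabla_tD_a=1(t\in I_a)/|I_a|$.*

*(c) $E(D_1D_b)=4v(2-b^{-1/3})$ for $b\ge1$.*

*(d) $\Phi'(1)=2$ and $\Phi(r)\ge r^2$. For $0<r<1$,*
$$\Phi(r)\ge\tfrac34r+\tfrac14r^5>1-(1-r)^{2/3}.$$

*Proof.* (a) In this part, $\pi$ is the usual constant. Let $z_j<0$ be the zeros of the Airy function, and define
$$\chi(\ell)=2\sum_je^{2^{1/3}z_j\ell},\qquad\int e^{iux}g(x)\,dx=\frac{2^{1/3}}{\operatorname{Ai}(i2^{-1/3}u)}.$$
By [17, Theorems 2.1, 2.2 and Lemma 2.3], the minimizer of $W(t)+(t-s)^2$ is a pure jump process in $s$ with locally finitely many jumps. Its displacement from $s$ has density $g(x)g(-x)/2$. It jumps from $s+x$ to $s+dy$ at rate $2(y-x)\chi(y-x)g(y)\,dy/g(x)$.

The jumps are the linear pieces of the minorant, and a piece covers zero when $-y<s<-x$. Integrating over $s$ shows that zero is uniform in $I_1$ and that $L$ has density $\ell^2\chi(\ell)(g*g)(\ell)$.

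Write $\langle F\rangle=(2\pi i)^{-1}\int_{-i\infty}^{i\infty}F(z)\operatorname{Ai}(z)^{-2}dz$ and $A=\operatorname{Ai}'/\operatorname{Ai}$. Fourier inversion gives $(g*g)(\ell)=2\langle e^{-2^{1/3}z\ell}\rangle$. The Hadamard product gives $A^{(k)}(z)=(-1)^kk!\sum_j(z-z_j)^{-k-1}$ for $k\ge1$. By Fubini's theorem,
$$EL^k=(-1)^k\,2^{1-k/3}\langle A^{(k+2)}\rangle,\qquad k\ge-1.$$
Now $A'=z-A^2$, and integration by parts gives
$$(k+2)\langle z^jA^{k+1}\rangle=j\langle z^{j-1}A^k\rangle+k\langle z^{j+1}A^{k-1}\rangle .$$
With $\langle1\rangle=1$, these identities yield
$$\langle A'\rangle=\tfrac23\langle z\rangle,\quad\langle A'''\rangle=-\tfrac8{15}\langle z^2\rangle,\quad\langle A^{(4)}\rangle=-\tfrac23\langle z\rangle,\quad\langle A^{(5)}\rangle=\tfrac1{21}(32\langle z^3\rangle-37).$$
The claim follows from Janson's formulas [19, Theorem 1.1 and Table 1]:
$$v=-\tfrac132^{-2/3}\langle z\rangle,\qquad EZ^4=\tfrac7{15}2^{-4/3}\langle z^2\rangle,\qquad EZ^6=\tfrac1{84}(26-31\langle z^3\rangle).$$

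(b) Almost surely, no supporting line touches the path at three points. To see this, fix disjoint compact rational intervals $J_1<J_2<J_3$. There is a unique line supporting the path on $J_1\cup J_2$ and touching it in both intervals. Condition on all increments outside the gap between $J_2$ and $J_3$. The minimum over $J_3$ of the path minus this line is then a nondegenerate Gaussian variable, so it is almost surely nonzero.

Thus $I_a=[s_-,s_+]$, where $s_-<0<s_+$ are the only contact points of its line. Add a function $\psi$ to the path, and mark the new quantities with tildes. A chord starting at a contact point has slope at least that of the supporting line, and a chord ending at one has slope at most that. Applying this to both paths gives
$$\frac{\psi(\tilde s_+)-\psi(s_-)}{\tilde s_+-s_-}\le\tilde D_a-D_a\le\frac{\psi(s_+)-\psi(\tilde s_-)}{s_+-\tilde s_-}.\tag{8}$$
Take $\psi=\eta\int_0^\cdot\zeta$. The difference quotients in $\eta$ are bounded by $\|\zeta\|_\infty$. Uniqueness of the contact points gives $\tilde s_\pm\to s_\pm$ as $\eta\to0$, so the quotients converge to $\int_{I_a}\zeta/|I_a|$. Finally, $E|I_a|^{-1}<\infty$ by (a) and scaling.

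(c) Let $e_a(t)=D(t;W,a)-2at$, and let $H_a(t)$ be the gap between path and minorant. Both have all moments, since $0\le H_a(0)\le-\min_t\{W(t)+at^2\}$.

Adding a convex function preserves contact points, so $H_1=H_b=0$ at every jump of $e_1$. Between jumps, $e_1'=-2$ and $(H_1-H_b)'=e_b-e_1$. The product $e_1(H_1-H_b)$ is therefore absolutely continuous and stationary, and its derivative has mean zero. With $\kappa=b^{-1/3}$, scaling gives $EH_b(0)=\kappa EH_1(0)$. Hence
$$E(D_1D_b)=4v+2(1-\kappa)EH_1(0).$$
Since $ED_b^2=4v\kappa^{-2}$, it follows that
$$E(D_1-D_b)^2=4(1-\kappa)\{v(1+\kappa)\kappa^{-2}-EH_1(0)\}.$$
On the other hand, $I_b\subset I_1$ and (8) give $|D_1-D_b|\le(b-1)L$. Divide by $1-\kappa$ and let $b\downarrow1$. This yields $EH_1(0)=2v$ and proves (c).

(d) By (6), (a) and (b), $\Phi'(1)=EL^{-1}/(4v)=2$. Jensen's inequality for generating functions gives $\Phi(r)\ge r^2$.

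By (6), $\Phi'(0)=\int K^2/(4v)$, where
$$K(t)=E\nabla_tD=E\{L^{-1}(1-|t|/L)_+\}.$$
This is a probability density. By (a) and (4), its first three absolute moments satisfy
$$EL/3<0.302,\qquad EL^2/6>0.175,\qquad EL^3/10<0.146 .$$
Take $\varphi(t)=(1-5|t|/6)_+^3\ge(1-5|t|/6)^3$. Then $\int\varphi^2=12/35$ and
$$\int K\varphi>1-\tfrac52(0.302)+\tfrac{25}{12}(0.175)-\tfrac{125}{216}(0.146)>0.525.$$
Cauchy–Schwarz gives $\int K^2>0.80$, so $\Phi'(0)>3/4$. Hence $4\Phi(r)-3r$ is a probability generating function with mean 5. By Jensen's inequality it is at least $r^5$.

The last inequality in (d) is equivalent to $1+\frac14(r+r^2+r^3+r^4)<(1-r)^{-1/3}$. The binomial series on the right has positive coefficients, beginning $1,\frac13,\frac29,\frac{14}{81},\frac{35}{243},\frac{91}{729},\frac{728}{6561}$. The difference of the two sides, divided by $r$, is therefore at least
$$0.083-0.028r-(0.078r^2-0.124r^4)-0.11r^3(1-r^2)\ \ge\ 0.083-0.028-0.013-0.028>0.\qquad∎$$

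### A.4 Results for the minimizer

**Lemma 3.** *For $0<r<1$,*
$$1-\Psi(r)\ge0.49\arccos r\qquad\text{and}\qquad 1-\Psi(r)^2>(1-r^2)^{2/3}.$$

*Proof.* Let $V(c)$ and $S(c)$ be the minimizer and minimum of $W(t)+t^2-ct$. Define
$$F_\eta=\frac1\eta\int_0^\eta V(c)\,dc=\frac{S(0)-S(\eta)}\eta .$$
Then $F_\eta\to Z$ in $L^2$ as $\eta\downarrow0$. In the direction $\int_0^\cdot\zeta$, the difference quotients of $S(c)$ are bounded by $\|\zeta\|_1$ and converge to $\int_0^{V(c)}\zeta$. By switching,
$$\nabla_tF_\eta=-\eta^{-1}1\{0<D(t;W,1)<\eta\}.$$
This derivative has finite expected squared norm $1/(2\eta)$.

Write $W$ and $W'$ as $\sqrt r\,W_0$ plus independent Brownian motions of variance $1-r$. They are independent and identically distributed given $W_0$. Put $q_\eta(x)=\eta^{-1}P(x<D<x+\eta\mid W_0)$. By (6) and stationarity,
$$\frac d{dr}E\{F_\eta(W)F_\eta(W')\}=E\int q_\eta(-2t)^2\,dt=\frac12E\int q_\eta^2 .\tag{9}$$

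The function $q_\eta$ is a density with variance $\operatorname{Var}(D\mid W_0)+\eta^2/12$. Lemma 2(d) gives
$$E\operatorname{Var}(D\mid W_0)=4v\{1-\Phi(r)\}\le4v(1-r^2).$$
Every density $q$ with variance $s^2$ satisfies $\int q^2\ge3/(5\sqrt5\,s)$ [26]. By Jensen's inequality, (9) is at least
$$\frac3{10\sqrt5}\{4v(1-r^2)+\eta^2/12\}^{-1/2}.$$
Integrate from $r$ to 1 and let $\eta\downarrow0$. Using (4),
$$1-\Psi(r)\ge\frac{3}{20\sqrt5\,v^{3/2}}\arccos r\ge0.49\arccos r .$$

For the second claim, put $y=\sqrt{1-r^2}\le\arccos r$ and $r_0=\sqrt3/2$. If $r\ge r_0$, then $y\le1/2$ and
$$1-\Psi(r)^2\ge0.49y(2-0.49y)>0.85y>y^{4/3}.$$

Now let $r\le r_0$. At $r=0$, the right side of (9) is at most $f_Z(0)/4$. First-chaos components converge with $F_\eta$, so $\Psi'(0)\le f_Z(0)/(4v)<0.73$. The first claim gives $\Psi(r_0)/r_0<0.86$. The function $\{\Psi(r)/r\}^2$ is a power series with nonnegative coefficients and is therefore convex. Thus
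$$\frac{\Psi(r)^2}{r^2}\le0.533+0.24r<\frac23+\frac{r^2}9\le\frac{1-(1-r^2)^{2/3}}{r^2}.$$
The middle inequality holds because the difference is a quadratic with negative discriminant. The last follows from the binomial series. ∎

### A.5 Results for PDC and CC

**Proof of Proposition 1.** For (2), direct expansion gives
$$\pi E\{(U-\tau)^2\mid X=x_0\}=\pi\sigma_Y^2+(1-\pi)E\{(Y-h)^2\mid X=x_0\}.$$
The classical fit has $\Sigma=\sigma_Y^2$ and the same drift. Apply Lemma 1 and (3). The best affine $h$ has conditional mean squared error $\varepsilon\sigma_Y^2$. Under calibration with an offset, the overall minimizer $E(Y\mid\hat Y,X)$ is affine. ∎

In the next four proofs, $T_1,T_2,T_3$ denote the limits of the scaled errors of the three fits in CC. The CC limit is $T_1-w(T_2-T_3)$. At $x_0$, Lemma 1 applies with
$$\Sigma_{11}=\sigma_Y^2,\qquad\Sigma_{12}=\rho\sigma_Y\sigma_{\hat Y},\qquad\Sigma_{22}=\sigma_{\hat Y}^2,\qquad\Sigma_{33}=\pi_0\sigma_{\hat Y}^2 .$$
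All three limits have mean zero, and $\|T_3\|_2=\pi_0^{1/3}\|T_2\|_2$. When $\pi_0=0$, the best weight gives $\mathcal R=1-\operatorname{Corr}(T_1,T_2)^2$.

**Proof of Proposition 2.** Put $b=\kappa^{-3}$ and $c(r)=E\{D(W,1)D(W',b)\}$. After rescaling, and exchanging the two fits if necessary,
$$C=\operatorname{Corr}(T_1,T_2)=\kappa\,c(\rho)/(4v).$$
Let $I_b'$ be the piece containing zero for $W'(t)+bt^2$. By (6) and Lemma 2,
$$0\le c'(r)=E\frac{|I_1\cap I_b'|}{|I_1|\,|I_b'|}\le EL^{-1}=8v,\qquad c(0)=0,\qquad c(1)=4v(2-\kappa).$$
Integrating from 0 gives $0\le C\le2\kappa\rho$. Integrating from 1 gives $C\ge\kappa(2\rho-\kappa)$, with equality at $\rho=1$. Finally, $C\le\rho$ by (5). ∎

**Proof of Corollary 1.** Here $\kappa=\rho^{1/3}$ and $\|T_2\|_2=\rho^{2/3}\|T_1\|_2$. With $w=1$,
$$\mathcal R=1+\rho^{4/3}-2\rho^{2/3}C\le1+3\rho^{4/3}-4\rho^2\le2\varepsilon,$$
since $3\rho^{4/3}\le1+2\rho^2$. By (5), $\mathcal R^{\rm CC}_{\rm lev}\ge1-\Phi(\rho)^2$, which is asymptotic to $2\varepsilon$ because $\Phi'(1)=2$. Part 3 follows from $C\le2\rho^{4/3}$ and the concavity of $x^{2/3}$. ∎

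**Proof of Proposition 3.** If $\gamma^*\ne\theta^*$, then $T_1$ is independent of $(T_2,T_3)$ by Lemma 1, so no weight improves on $w=0$. This proves part 1.

For part 2, (5) gives $\mathcal R^{\rm CC}_{\rm cut}\ge1-\Psi(\rho)^2\ge1-\Psi(\rho)$. Apply Lemma 3 and $\arccos\rho\ge\varepsilon^{1/2}$.

For part 3, rescale so that $T_1=Z(W,1)$ and $T_2=Z(\rho W',1)$, with correlation $r=\rho$. Put $S_1=-D(W,1)/2$ and $S_2=-D(\rho W',1)/2$. By switching and joint stationarity, for each $t$,
$$P(t\text{ lies between }T_1\text{ and }T_2)=P(t\text{ lies between }S_1\text{ and }S_2).$$
Let $\psi(t)=|t|^p\operatorname{sgn}t$. Multiply by $\psi'(t)$ and integrate. Since $|x-y|^p\le2^{p-1}|\psi(x)-\psi(y)|$, we obtain
$$E|T_1-T_2|^p\le2^{p-1}E|\psi(S_1)-\psi(S_2)|\le C_p'\|S_1-S_2\|_2\le C_p'\sqrt{2v\varepsilon}.$$
The second step uses Cauchy–Schwarz and (3), and the third uses Corollary 1.

Part 2 gives the matching lower bound at $p=2$. Moments are log-convex in $p$. Interpolating 2 between $p$ and 3 when $p<2$, or between 1 and $p$ when $p>2$, gives the lower bound for every $p\ge1$. ∎

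**Proof of Remark 1.** At the best weight, $\mathcal R^{1/2}$ is the $L^2$ distance from $T_1/\|T_1\|_2$ to the line spanned by $T_2-T_3$. The law of $(T_1,T_2)$ does not depend on $\pi_0$. The projections onto $T_2$ and onto $T_2-T_3$ differ in norm by the sine of the angle between them. This sine is at most $\|T_3\|_2/\|T_2\|_2=\pi_0^{1/3}$. For a cut-point with $\gamma^*\ne\theta^*$, both ratios equal one. ∎

**Proof of Proposition 4.** Within $[x_-,x_+]$, define
$$A_+=\{x>x_0:\hat\mu_w^{\rm CC}(x)\le\tau\},\qquad A_-=\{x<x_0:\hat\mu_w^{\rm CC}(x)>\tau\}.$$
Then $\hat\theta_w^{\rm inv}-x_0=|A_+|-|A_-|$. A set $A$ lying on one side of $x_0$ satisfies $|A|^2\le2\int_A|x-x_0|\,dx$. Therefore
$$\delta^{-2}E(\hat\theta_w^{\rm inv}-x_0)^2\le2\int|t|\,P(x_0+\delta t\in A_+\cup A_-)\,dt .$$
On $A_+\cup A_-$, the error of the curve is at least $|\mu(x)-\tau|$ in absolute value. By Lemma 1(a), the probability above is bounded by a constant times $\min(1,|t|^{-3})$.

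Let $\Delta$ be the limit of the scaled CC level error at $x_0$. By Lemma 1(b), the scaled error at $x_0+\delta t$ has the same limit law for each fixed $t$. The upper limit of the probability is thus at most $P\{\Delta\le-\mu'(x_0)t\}$ for $t>0$, and at most $P\{\Delta\ge\mu'(x_0)|t|\}$ for $t<0$. The reverse Fatou lemma gives
$$\limsup\delta^{-2}E(\hat\theta_w^{\rm inv}-x_0)^2\le E\Delta^2/\mu'(x_0)^2 .$$
By (3), the classical cut-point variance is likewise the classical level variance divided by $\mu'(x_0)^2$. ∎

**Proof of Proposition 5.** Let $\mathcal F$ be generated by all the $(X_i,\hat Y_i)$. Given $\mathcal F$, the vectors $R$ and $R^*$ have the same law, so the correction has mean zero.

Put $T=T(R,Y)-\tau$, $T'=T(R,Y^*)-\tau$ and $T''=T(R^*,Y^*)-\tau$. Under calibration, $Y^*$ is a conditionally independent copy of $Y$ given $\mathcal F$. Hence
$$\hat\mu^{\rm avg}(x_0)-\tau=\{T-E(T\mid R,\mathcal F)\}+E(T\mid\mathcal F).$$
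The two terms are orthogonal, so the mean squared error is $ET^2-E(TT')+E(TT'')$.

In Lemma 1 these three fits have the same drift and variance. Their Brownian correlations with the first fit are $1$, $\rho^2$ and $\pi_0\rho^2$. Consequently,
$$\mathcal R^{\rm avg}=1-\Phi(\rho^2)+\Phi(\pi_0\rho^2)\le1-\Phi(u),$$
because $\Phi$ is convex and $\Phi(0)=0$. Lemma 2(d) and Proposition 1 complete the proof. ∎

## References

1. Angelopoulos AN, Bates S, Fannjiang C, Jordan MI, Zrnic T. Prediction-powered inference. *Science*. 2023.
2. Angelopoulos AN, Duchi JC, Zrnic T. PPI++: efficient prediction-powered inference. *Ann Appl Stat*. 2026.
3. Gan F, Liang W, Zou C. Prediction de-correlated inference: a safe approach for post-prediction inference. *Aust N Z J Stat*. 2024.
4. Chen YH, Chen H. A unified approach to regression analysis under double-sampling designs. *J R Stat Soc B*. 2000.
5. Gronsbell J, Gao J, McCaw ZR, Shi Y, Cheng D. Another look at statistical inference with machine learning-imputed data. arXiv:2411.19908.
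6. Robins JM, Rotnitzky A, Zhao LP. Estimation of regression coefficients when some regressors are not always observed. *J Am Stat Assoc*. 1994.
7. Westling T, Carone M. A unified study of nonparametric inference for monotone functions. *Ann Stat*. 2020.
8. Meyer M, Woodroofe M. On the degrees of freedom in shape-restricted regression. *Ann Stat*. 2000.
9. Dette H, Neumeyer N, Pilz KF. A simple nonparametric estimator of a strictly monotone regression function. *Bernoulli*. 2006.
10. Chernozhukov V, Fernández-Val I, Galichon A. Improving point and interval estimators of monotone functions by rearrangement. *Biometrika*. 2009.
11. Kluger DM, Lu K, Zrnic T, Wang S, Bates S. Prediction-powered inference with imputed covariates and nonuniform sampling. arXiv:2501.18577.
12. Zou R, Witten D, Williamson B. Generalized prediction-powered inference, with application to binary classifier evaluation. arXiv:2602.10332.
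13. van der Laan L, van der Laan M. Calibeating prediction-powered inference. arXiv:2604.21260.
14. Bühlmann P, Yu B. Analyzing bagging. *Ann Stat*. 2002.
15. Banerjee M, Durot C, Sen B. Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann Stat*. 2019.
16. Groeneboom P. Brownian motion with a parabolic drift and Airy functions. *Probab Theory Relat Fields*. 1989.
17. Groeneboom P. Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electron J Probab*. 2011. arXiv:1011.0028.
18. Frachebourg L, Martin PA. Exact statistical properties of the Burgers equation. *J Fluid Mech*. 2000.
19. Janson S. Moments of the location of the maximum of Brownian motion with parabolic drift. *Electron Commun Probab*. 2013. arXiv:1209.3867.
20. Chatterjee S. *Superconcentration and Related Topics*. Springer; 2014.
21. Pimentel LPR. On the location of the maximum of a continuous stochastic process. *J Appl Probab*. 2014.
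22. Balabdaoui F, Wellner JA. Chernoff's density is log-concave. *Bernoulli*. 2014.
23. Groeneboom P, Wellner JA. Computing Chernoff's distribution. *J Comput Graph Stat*. 2001.
24. Nualart D. *The Malliavin Calculus and Related Topics*. 2nd ed. Springer; 2006.
25. van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes*. Springer; 1996.
26. Hodges JL, Lehmann EL. The efficiency of some nonparametric competitors of the t-test. *Ann Math Stat*. 1956.
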